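# An exponential instability of the Saunders–Simon–Yip process in TriCG, and a remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** TriCG solves symmetric quasi-definite systems by a Saunders–Simon–Yip (SSY) tridiagonalization of the off-diagonal block $A$. In finite precision, the Lanczos process keeps its Ritz values close to the spectral interval. We show that the SSY recurrences lack this property. Let the starting vector $b$ lie outside the range of $A$, which is the generic case when $A$ has more rows than columns. While the computed Ritz values stay in an interval $[\lambda,\Lambda]\subset(0,\infty)$, rounding errors are amplified at a rate of at least $(\Lambda+\lambda)/(\Lambda-\lambda)$ per step, up to a constant factor and after a short initial phase. Barring exact breakdown, one isolated error can therefore drive a Ritz value out of every such interval. If errors of size $\varepsilon$ satisfy a mild randomness assumption, this happens within $O((\Lambda/\lambda)\log(1/\varepsilon))$ steps with probability tending to one. We also prove that one extra local orthogonalization of each new vector keeps the Ritz values within $O(j^2\varepsilon)\|A\|$ of the singular value interval of $A$ for $j$ steps, provided $j^2\varepsilon$ is small.

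## 1 Introduction

A symmetric quasi-definite (SQD) linear system has the form

$$
\begin{bmatrix} M & A\\ A^\top & -N\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}b\\c\end{bmatrix},\tag{1.1}
$$

with $A\in\mathbb R^{m\times n}$ and symmetric positive definite $M$ and $N$. The methods TriCG and TriMR of Montoison and Orban [8] solve (1.1) by means of the generalized Saunders–Simon–Yip (gSSY) process [15], which is also used for saddle-point systems [1]. Du, Fan, and Zhang [6] dealt with exact breakdowns of this process, and Du and Fan [5] gave convergence bounds in exact arithmetic.

Du and Fan [4] also introduced TriCG with deflated restarting (TriCG-DR). Once its singular triplets have converged, TriCG-DR returns to the short recurrences and limits rounding errors by orthogonalizing against the converged vectors only. Such a strategy is natural for the Lanczos process, whose short recurrence is itself stable. We ask whether the same is true of the gSSY recurrences.

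For the Lanczos process the theory is well developed. Paige showed that equivalent variants differ in stability [9]. For the good variants he proved that consecutive vectors remain orthogonal, in a suitably scaled sense [10], and that the Ritz values remain close to the spectral interval [11]. Greenbaum [7] gave a backward error interpretation; see also Chen [2]. Block versions have recently been studied by Šimonová and Tichý [16] and by Sinha [17].

In exact arithmetic, gSSY is a block Lanczos process of block size two. Its recurrences differ from those of the block algorithm, however: one inner product serves to orthogonalize both new vectors. To our knowledge, the effect of this saving on rounding errors has not been analyzed.

We prove that it causes an exponential instability whenever $b\notin\operatorname{range}(A)$. The discrepancy between the two possible formulas for the diagonal coefficient obeys a scalar recurrence (Lemma 1). The multipliers of this recurrence have exponentially growing products as long as the computed tridiagonal matrix is well conditioned (Theorem 3). Hence, unless the process breaks down, that matrix cannot remain well conditioned after an isolated error (Theorem 4) or under random errors (Theorem 5). No near-breakdown of the exact process is needed. The guaranteed growth rate increases as the condition number of $A$ decreases, so exact deflation of large singular values increases it. We then give an inexpensive modification that is provably free of this instability.

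The paper is organized as follows. Section 2 describes the rounding error model. Section 3 proves the instability, and Section 4 analyzes the modified process. Section 5 contains two examples, and Section 6 concludes.

*Notation.* All norms are 2-norms, $e_i$ is the $i$th coordinate vector, and $T^\dagger$ is the pseudoinverse of $T$. We write $\sigma_{\max}=\|A\|$ and $\sigma_{\min}=\min_{\|v\|=1}\|Av\|$. The unit roundoff is $\varepsilon_M$. Constants in $O(\varepsilon_M)$ depend only on $m$ and $n$, and underflow and overflow are excluded.

## 2 The gSSY process in finite precision

We take $M=I$ and $N=I$. The general case is reduced to this one by replacing $A$, $u_i$, $v_i$ with $M^{-1/2}AN^{-1/2}$, $M^{1/2}u_i$, $N^{1/2}v_i$. Our theorems then concern elliptic singular values, provided the transformed quantities satisfy (2.3)–(2.4) below.

Starting from $u_0=0$, $v_0=0$, $\beta_1u_1=b$, and $\gamma_1v_1=c$, step $i$ of the process [4, Algorithm 1] is

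$$
q_i=Av_i-\gamma_iu_{i-1},\qquad p_i=A^\top u_i-\beta_iv_{i-1},\tag{2.1}
$$

$$
\alpha_i=u_i^\top q_i,\qquad \beta_{i+1}u_{i+1}=q_i-\alpha_iu_i,\qquad \gamma_{i+1}v_{i+1}=p_i-\alpha_iv_i .\tag{2.2}
$$

Here $\beta_i,\gamma_i\ge0$ normalize the vectors. A *breakdown* occurs if one of them vanishes. Put $U_j=[u_1\ \cdots\ u_j]$ and $V_j=[v_1\ \cdots\ v_j]$. Let $T_{j+1,j}\in\mathbb R^{(j+1)\times j}$ be tridiagonal, with diagonal $\alpha_1,\dots,\alpha_j$, subdiagonal $\beta_2,\dots,\beta_{j+1}$, and superdiagonal $\gamma_2,\dots,\gamma_j$. Its first $j$ rows form $T_j$.

We call the singular values of $T_{j+1,j}$ the *Ritz values*. In exact arithmetic, $AV_j=U_{j+1}T_{j+1,j}$ with orthonormal bases, so they lie in $[\sigma_{\min},\sigma_{\max}]$.

An *$\varepsilon$-run* is a sequence of unit vectors $u_i,v_i$ and scalars $\alpha_i\in\mathbb R$, $\beta_i,\gamma_i\ge0$ such that, with $q_i$ and $p_i$ defined exactly by (2.1),

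$$
\beta_{i+1}u_{i+1}=q_i-\alpha_iu_i-f_i,\qquad \gamma_{i+1}v_{i+1}=p_i-\alpha_iv_i-g_i,\tag{2.3}
$$

$$
\max\{\|f_i\|,\ \|g_i\|,\ \beta_{i+1}|u_i^\top u_{i+1}|\}\le\varepsilon\tau_i,\qquad \tau_i:=\max\{\|A\|,\|T_{i+1,i}\|\}.\tag{2.4}
$$

A floating-point execution of (2.1)–(2.2), with its vectors rescaled to unit length, is an $\varepsilon$-run with $\varepsilon=O(\varepsilon_M)$. Indeed, every term in step $i$ has norm $O(\tau_i)$, and the third bound holds because $\alpha_i$ is computed as $u_i^\top q_i$. With $F_j=[f_1\ \cdots\ f_j]$ we have

$$
AV_j=U_{j+1}T_{j+1,j}+F_j,\qquad \|F_j\|\le\sqrt j\,\varepsilon\tau_j .\tag{2.5}
$$

Nothing in (2.2) makes $v_{i+1}$ orthogonal to $v_i$ directly. That would require the coefficient $v_i^\top p_i$ in place of $u_i^\top q_i$. Define

$$
\mu_i=u_i^\top u_{i+1},\qquad \omega_i=v_i^\top v_{i+1},\qquad
\delta_i=v_i^\top p_i-u_i^\top q_i=\gamma_i\mu_{i-1}-\beta_i\omega_{i-1}.\tag{2.6}
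$$

**Lemma 1.** *In an $\varepsilon$-run without breakdown, $\delta_1=0$ and*

$$
\delta_{i+1}=-\frac{\beta_{i+1}}{\gamma_{i+1}}(\delta_i+\eta_i),\qquad
\eta_i:=u_i^\top f_i-v_i^\top g_i+\Bigl(1-\frac{\gamma_{i+1}^2}{\beta_{i+1}^2}\Bigr)\beta_{i+1}\mu_i .\tag{2.7}
$$

*Proof.* Multiply the equations in (2.3) by $u_i^\top$ and $v_i^\top$, respectively, and subtract. This gives

$$
\gamma_{i+1}\omega_i=\delta_i+\beta_{i+1}\mu_i+u_i^\top f_i-v_i^\top g_i .
$$

Now substitute into $\delta_{i+1}=\gamma_{i+1}\mu_i-\beta_{i+1}\omega_i$. ∎

The term $\eta_i$ involves only errors committed in step $i$. Its later effect is governed by products of the ratios $\beta_t/\gamma_t$.

## 3 Exponential growth of rounding errors

Throughout this section, $0<\lambda<\Lambda$ and

$$
\kappa=\frac\Lambda\lambda,\qquad \nu=\log\frac{\kappa+1}{\kappa-1}\ge\frac2\kappa,\qquad s=\operatorname{dist}(u_1,\operatorname{range}(A)).
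$$

A run is *confined to $[\lambda,\Lambda]$ for $j$ steps* if these steps have no breakdown and all singular values of $T_{j+1,j}$ lie in $[\lambda,\Lambda]$. The largest Ritz value is nondecreasing in $j$ and the smallest is nonincreasing. A confined run is therefore also confined for fewer steps.

The computed coefficients need not be close to the exact ones. We thus need an estimate that is valid for every well-conditioned rectangular tridiagonal matrix. The first half of its proof uses the polynomial approximation argument of Demko, Moss, and Smith [3].

**Lemma 2.** *Let $T=T_{j+1,j}$ have positive off-diagonal entries $\beta_t,\gamma_t$ and singular values in $[\lambda,\Lambda]$. Then $\rho:=\operatorname{dist}(e_1,\operatorname{range}(T))>0$. With $K_i=2+4e^{-\nu(i-3)}/\rho^2$, we have*

$$
\beta_i\ge\frac{\lambda}{K_i},\qquad
\prod_{t=i+1}^{l}\frac{\gamma_t}{\beta_t}\le 2K_i^2\kappa^2e^{-\nu(l-i)}\qquad(2\le i\le l\le j).
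$$

*Proof.* Deleting the first row of $T$ leaves an upper triangular matrix $R$ with diagonal $\beta_2,\dots,\beta_{j+1}$. Put $X=R^{-1}$. Let the unit vector $z$ span the null space of $T^\top$. Then $\rho=|z_1|$, which is nonzero because $R$ is nonsingular.

Put $\chi=e^{-\nu/2}$. For each $d\ge0$, a scaled Chebyshev polynomial $\phi_d(t)=1-t\psi_d(t)$ of degree $d$ satisfies $|\phi_d|\le2\chi^{2d}$ on $[\lambda^2,\Lambda^2]$. The SVD of $T$ gives

$$
\|zz^\top-\phi_d(TT^\top)\|\le2\chi^{2d},\qquad
\|T^\dagger-T^\top\psi_d(TT^\top)\|\le2\chi^{2d}/\lambda .
$$

The $(r,l)$ entry of $\phi_d(TT^\top)$ vanishes if $|r-l|>2d$. That of $T^\top\psi_d(TT^\top)$ vanishes if $|r-l|\ge2d$. Taking $d$ as large as possible yields

$$
|z_1z_{l+1}|\le2\chi^{l-2}\quad(l\ge1),\qquad |(T^\dagger)_{rl}|\le2\chi^{|r-l|-1}/\lambda .
$$

Since $TXe_l$ is orthogonal to $z$, it equals $e_{l+1}-(z_{l+1}/z_1)e_1$. Applying $T^\dagger$, we obtain, for $r\le l$,

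$$
|X_{rl}|\le\frac{2\chi^{l-r}}{\lambda}+\frac{4\chi^{l+r-4}}{\lambda\rho^2}=\frac{K_{r+1}}{\lambda}\chi^{l-r}.\tag{3.1}
$$

As $X_{i-1,i-1}=1/\beta_i$, the first assertion follows.

For the second, consider the minors

$$
W_l=X_{i-1,l-1}X_{il}-X_{i-1,l}X_{i,l-1},\qquad l\ge i .
$$

We have $W_i=1/(\beta_i\beta_{i+1})$. For $l>i$ and $r\in\{i-1,i\}$, the identity $XR=I$ reads

$$
\gamma_lX_{r,l-2}+\alpha_lX_{r,l-1}+\beta_{l+1}X_{rl}=0 .
$$

Hence $\beta_{l+1}W_l=\gamma_lW_{l-1}$, and so

$$
\prod_{t=i+1}^l\frac{\gamma_t}{\beta_t}=\beta_i\beta_{l+1}W_l .
$$

Finally, $\beta_i\beta_{l+1}\le\Lambda^2$, and (3.1) with $K_{i+1}\le K_i$ gives $|W_l|\le2K_i^2\chi^{2(l-i)}/\lambda^2$. ∎

The hypothesis $b\notin\operatorname{range}(A)$ keeps $\rho$ away from zero even when the bases are not orthogonal. For a confined run, put $T=T_{j+1,j}$ and $w=T^\dagger e_1$. By (2.5),

$$
u_1-AV_jw=U_{j+1}(e_1-Tw)-F_jw .
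$$

Since $\|U_{j+1}\|\le\sqrt{j+1}$, it follows that

$$
s\le\sqrt{j+1}\,\rho+\|F_j\|/\lambda .\tag{3.2}
$$

**Theorem 3.** *Let $\|A\|\le\Lambda$, $0<\varepsilon<1$, and $s\ge2\varepsilon\kappa\sqrt j$. Put*

$$
i_0=3+\nu^{-1}\log\bigl(16(j+1)/s^2\bigr).
$$

*If an $\varepsilon$-run is confined to $[\lambda,\Lambda]$ for $j$ steps, then*

$$
\prod_{t=i+1}^{l}\frac{\beta_t}{\gamma_t}\ge\frac1{18\kappa^2}\Bigl(\frac{\kappa+1}{\kappa-1}\Bigr)^{l-i}\qquad(i_0\le i\le l\le j),\tag{3.3}
$$

*and*

$$
|\delta_i|\le234\,\kappa^5\varepsilon\Lambda\qquad\bigl(i_0\le i\le j-\nu^{-1}\log(1/\varepsilon)\bigr).\tag{3.4}
$$

*Proof.* We have $\tau_j\le\Lambda$, so (2.5) and (3.2) give $\rho\ge s/(2\sqrt{j+1})$. Thus $K_i\le3$ for $i\ge i_0$, and Lemma 2 gives (3.3).

For $i_0\le t<j$, the lemma also gives $\gamma_{t+1}/\beta_{t+1}\le3\kappa$. Therefore

$$
|\eta_t|\le(2+9\kappa^2)\varepsilon\Lambda\le11\kappa^2\varepsilon\Lambda .
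$$

Solving (2.7) backward, we find

$$
|\delta_i|\le|\delta_j|\prod_{t=i+1}^j\frac{\gamma_t}{\beta_t}+\sum_{l=i}^{j-1}|\eta_l|\prod_{t=i+1}^{l}\frac{\gamma_t}{\beta_t}.
$$

Now $|\delta_j|\le2\Lambda$ by (2.6), and $\sum_{h\ge0}e^{-\nu h}=(\kappa+1)/2\le\kappa$. Consequently

$$
|\delta_i|\le36\kappa^2\Lambda e^{-\nu(j-i)}+198\kappa^5\varepsilon\Lambda ,
$$

which implies (3.4). ∎

Thus, once $|\delta_i|$ exceeds the threshold in (3.4), no later rounding errors can keep the run confined for a further $\nu^{-1}\log(1/\varepsilon)$ steps. Some assumption is needed to guarantee that the threshold is reached, since all operations might happen to be exact. We treat two cases, beginning with an isolated error.

**Theorem 4.** *Let $s>0$. Suppose that all $f_t$ and $\mu_t$ vanish, and that $g_t=0$ except at one step $i\ge2$, where $v_i^\top g_i\ne0$. If the run is confined to $[\lambda,\Lambda]$ for $j>i$ steps, then*

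$$
e^{\nu(j-i)}\le4\kappa^2\Bigl(2+\frac{4e^{\nu}(j+1)}{s^2}\Bigr)^2\frac{\Lambda}{|v_i^\top g_i|}.
$$

*In particular, either the run breaks down or the condition number of $T_{j+1,j}$ tends to infinity.*

*Proof.* By Lemma 1,

$$
|v_i^\top g_i|=|\delta_j|\prod_{t=i+1}^j\gamma_t/\beta_t .
$$

Use $|\delta_j|\le2\Lambda$ and Lemma 2, noting that $\rho\ge s/\sqrt{j+1}$ by (3.2). For each fixed interval, the resulting inequality fails for large $j$. The last assertion follows from the monotonicity of the extreme Ritz values. ∎

Next we allow errors in every step.

**Assumption R.** The run is random, and there are $a,p_0>0$ with the following property. At every step $t$, conditionally on the earlier steps, each of the events

$$
\eta_t\ge a\varepsilon\|A\|,\qquad \eta_t\le-a\varepsilon\|A\|
$$

has probability at least $p_0$. A breakdown in step $t$ counts as both events and ends the run.

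Neither independence nor zero mean is required.

**Theorem 5.** *Fix $\lambda,\Lambda$ and $s_0,a,p_0,\theta>0$. Let $\lambda\le\|A\|\le\Lambda$ and $s\ge s_0$. For an $\varepsilon$-run satisfying Assumption R, the probability of being confined to $[\lambda,\Lambda]$ for*

$$
j=\bigl\lceil(1+\theta)\,\nu^{-1}\log(1/\varepsilon)\bigr\rceil
$$

*steps tends to zero as $\varepsilon\to0$. The convergence is uniform in $A$, $b$, $c$, $m$, and $n$.*

*Proof.* For small $\varepsilon$ we have $s_0\ge2\varepsilon\kappa\sqrt j$. Define $i_0$ as in Theorem 3, with $s_0$ in place of $s$, so that $i_0=O(\log\log(1/\varepsilon))$. Fix a positive integer $h$ such that

$$
a\lambda e^{\nu h}/(18\kappa^2)>234\kappa^5\Lambda .
$$

Choose as many disjoint groups of steps $\{i,\dots,i+h-1\}$ as possible, subject to $i\ge i_0$ and $i+h\le j-\nu^{-1}\log(1/\varepsilon)$. Their number $L$ tends to infinity as $\varepsilon\to0$.

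Call a group *successful* if the run has broken down by its end, or if each of its steps satisfies $|\eta_t|\ge a\varepsilon\|A\|$ and $\eta_t\delta_t\ge0$. By (2.6), $\delta_t$ is determined by the earlier steps. Each group is therefore successful with conditional probability at least $p_0^h$.

If a confined run had a successful group, then (2.7) and (3.3) would give

$$
|\delta_{i+h}|\ge a\varepsilon\lambda\prod_{t=i+1}^{i+h}\frac{\beta_t}{\gamma_t}>234\kappa^5\varepsilon\Lambda,
$$

contrary to (3.4). The probability of confinement is thus at most $(1-p_0^h)^L$. ∎

**Remark 6.** Take $[\lambda,\Lambda]$ slightly larger than $[\sigma_{\min},\sigma_{\max}]$, and suppose that $\sigma_{\min}\gg1$. After $\nu^{-1}\log(1/\varepsilon)$ steps, the TriCG error bound of [5, Theorem 5.2] has decreased by a factor of only about $\sqrt\varepsilon$. The instability therefore falls within the number of steps that this bound prescribes for an accurate solution.

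**Remark 7.** Let $m>n$. Suppose that the new vectors are orthogonalized against the singular vectors for $\sigma_1,\dots,\sigma_k$, as in the non-restarting stage of TriCG-DR with exact triplets. The result is the process (2.1)–(2.2) for the restriction of $A$ to the orthogonal complements. This restriction has singular values $\sigma_{k+1},\dots,\sigma_n$ and the same left null space as $A$. Theorems 3–5 apply to it whenever its starting vector meets their hypotheses on $s$. An interval around $[\sigma_n,\sigma_{k+1}]$ can now be used, which increases $\nu$.

## 4 A stabilized gSSY process

Taking $\alpha_i=v_i^\top p_i$ in (2.2) gives the same process for $A^\top$. It only moves the instability to the case $c\notin\operatorname{range}(A^\top)$. The next theorem identifies what has to be controlled. Its proof adapts Paige's augmented orthogonal matrix [12, 13] to two bases.

**Theorem 8.** *Consider $j$ steps of an $\varepsilon$-run, in which zero coefficients are allowed, and let $\omega=\max_{0\le i<j}|\omega_i|$. Every singular value of $T_{j+1,j}$ lies within $(12j^2\varepsilon+5j\omega)\tau_j$ of $[\sigma_{\min},\sigma_{\max}]$.*

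*Proof.* Write $T=T_{j+1,j}$, $U=U_{j+1}$, and $V=V_j$. Let $R_U$ and $R_V$ be the strictly upper triangular parts of $U^\top U$ and $V^\top V$.

The matrix $\Delta=R_UT-TR_V$ is upper triangular, while $R_U^\top T-TR_V^\top$ is lower triangular. Above the diagonal, $\Delta$ therefore agrees with $U^\top UT-TV^\top V$. By (2.3),

$$
\Delta_{il}=g_i^\top v_l-u_i^\top f_l\quad(i<l),\qquad \Delta_{ii}=\beta_{i+1}\mu_i-\beta_i\omega_{i-1}.
$$

Summing over the diagonals gives $\|\Delta\|\le(2j\varepsilon+\omega)\tau_j$.

Put

$$
C_U=(I+R_U)^{-1},\qquad Q_U=\begin{bmatrix}I-C_U\\UC_U\end{bmatrix},
$$

and define $C_V$ and $Q_V$ likewise. From $U^\top U=C_U^{-1}+C_U^{-\top}-I$ we get $Q_U^\top Q_U=I$. Hence $\|C_U\|\le2$ and $\|UC_U\|\le1$, and the same holds for $V$. Since $TC_V-C_UT=C_U\Delta C_V$, relation (2.5) yields

$$
E:=\begin{bmatrix}T&\\&A\end{bmatrix}Q_V-Q_UT=\begin{bmatrix}-C_U\\UC_U\end{bmatrix}\Delta C_V+\begin{bmatrix}0\\F_jC_V\end{bmatrix}.
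$$

Thus

$$
\|E\|\le2\sqrt5\,\|\Delta\|+2\|F_j\|\le(12j\varepsilon+5\omega)\tau_j .
$$

For a unit vector $w$, put $w'=(I-C_V)w$ and $w''=VC_Vw$. Then $\|w'\|^2+\|w''\|^2=1$, and $\|Tw\|$ differs from $(\|Tw'\|^2+\|Aw''\|^2)^{1/2}$ by at most $\|E\|$.

The matrix $I-C_V$ is strictly upper triangular. So the last entry of $w'$ vanishes, and $Tw'$ involves only $T_{j,j-1}$. It follows that $\|Tw\|$ lies within $\|E\|$ of the smallest interval containing $\sigma_{\min}$, $\sigma_{\max}$, and the singular values of $T_{j,j-1}$. For $j=1$ we have $w'=0$. Induction on $j$ completes the proof. ∎

For the original process, this shows that consecutive vectors lose orthogonality far beyond the level of the rounding errors.

**Corollary 9.** *Fix $0<\sigma_{\min}\le\sigma_{\max}$ and $s_0,a,p_0>0$. Put $\kappa_A=\sigma_{\max}/\sigma_{\min}$ and $j=\lceil3\kappa_A\log(1/\varepsilon)\rceil$. Consider an $\varepsilon$-run with $s\ge s_0$ that satisfies Assumption R. With probability tending to one as $\varepsilon\to0$, either it breaks down within $j$ steps or*

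$$
\max_{i<j}|v_i^\top v_{i+1}|>\frac1{40\,j\,\kappa_A}.
$$

*Proof.* For small $\varepsilon$ we have $12j^2\varepsilon\le1/(8\kappa_A)$. If both alternatives fail, the distance in Theorem 8 is at most $\tau_j/(4\kappa_A)$. This gives $\tau_j\le4\sigma_{\max}/3$, so the distance is at most $\sigma_{\min}/3$. The run is then confined to $[\sigma_{\min}/2,2\sigma_{\max}]$, for which $\nu^{-1}\le2\kappa_A$. Apply Theorem 5 with $\theta=1/2$. ∎

To make $\omega$ small, we orthogonalize each new vector once more against its predecessor, using the test of Kahan and Parlett [14]. Assume that $m,n\ge2$. For a vector $w$ and a unit vector $z$, define $\operatorname{orth}(w,z)$ as follows.

- Compute $w'=w-(z^\top w)z$.
- If $\|w'\|>\|w\|/2$, return $\|w'\|$ and $w'/\|w'\|$.
- Otherwise return $0$ and the normalized vector $e_k-z_kz$, where $|z_k|$ is minimal.

**Algorithm 1** (step $i$ of the stabilized gSSY process).

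1. $q_i=Av_i-\gamma_iu_{i-1}$, $\ p_i=A^\top u_i-\beta_iv_{i-1}$, $\ \alpha_i=u_i^\top q_i$.
2. $(\beta_{i+1},u_{i+1})=\operatorname{orth}(q_i-\alpha_iu_i,\,u_i)$.
3. $(\gamma_{i+1},v_{i+1})=\operatorname{orth}(p_i-\alpha_iv_i,\,v_i)$.

In exact arithmetic, Algorithm 1 agrees with (2.1)–(2.2) up to the first breakdown. It needs $O(m+n)$ additional operations per step and no additional products with $A$.

**Proposition 10.** *For $m,n\ge2$, a floating-point execution of Algorithm 1 is an $\varepsilon$-run with $\varepsilon=O(\varepsilon_M)$ and $|\omega_i|\le\varepsilon$ for all $i$. If $34j^2\varepsilon\le1$, its Ritz values after $j$ steps lie within $34j^2\varepsilon\|A\|$ of $[\sigma_{\min},\sigma_{\max}]$.*

*Proof.* In the first branch of $\operatorname{orth}$, the computed vector satisfies $|z^\top w'|=O(\varepsilon_M)\|w\|=O(\varepsilon_M)\|w'\|$. In the second branch, $e_k-z_kz$ has norm at least $1/\sqrt2-O(\varepsilon_M)$. In both cases $\mu_i$ and $\omega_i$ are $O(\varepsilon_M)$, regardless of the earlier steps.

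By (2.6), $\delta_i=O(\varepsilon_M)\tau_i$. Thus $u_i^\top q_i-\alpha_i$ and $v_i^\top p_i-\alpha_i$ are both $O(\varepsilon_M)\tau_i$, and so $\|w-w'\|=O(\varepsilon_M)\tau_i$ in both calls. In the second branch we also have $\|w\|\le2\|w-w'\|$. All changes made by $\operatorname{orth}$ can therefore be absorbed into $f_i$ and $g_i$.

Theorem 8 now gives the distance $17j^2\varepsilon\tau_j$, and hence $\tau_j\le2\|A\|$. ∎

The TriCG iterate is $(U_j\hat x,V_j\hat y)$, where

$$
S_j\begin{bmatrix}\hat x\\\hat y\end{bmatrix}=\begin{bmatrix}\beta_1e_1\\\gamma_1e_1\end{bmatrix},\qquad S_j=\begin{bmatrix}I&T_j\\T_j^\top&-I\end{bmatrix}.\tag{4.1}
$$

To isolate the effect of the tridiagonalization, we assume from now on that $b=\beta_1u_1$, that $c=\gamma_1v_1$, and that the iterate is formed exactly from the computed $U_j$, $V_j$, $T_j$. Its residual in (1.1) is denoted by $r_j$.

**Corollary 11.** *In the setting of Proposition 10, let $j\ge2$ and $34(j+1)^2\varepsilon\le1$. With $\tau=\|A\|/(1-17(j+1)^2\varepsilon)$,*

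$$
\|r_j\|\le\tau\Bigl[\,2\Bigl(\frac{\tau}{1+\sqrt{1+\tau^2}}\Bigr)^{j-2}+\sqrt j\,\varepsilon\Bigr]\|r_0\| .
$$

*Proof.* Theorem 8 gives $\tau_{j+1}\le\tau$. The eigenvalues of $S_j^2$ therefore lie in $[1,1+\tau^2]$, and $\|(\hat x,\hat y)\|\le\|r_0\|$. By (2.3),

$$
r_j=-\begin{bmatrix}\beta_{j+1}\hat y_ju_{j+1}+F_j\hat y\\ \gamma_{j+1}\hat x_jv_{j+1}+[g_1\ \cdots\ g_j]\hat x\end{bmatrix}.
$$

Put $d=\lfloor(j-1)/2\rfloor$, and let $\phi(t)=1-t\psi(t)$ be the scaled Chebyshev polynomial of degree $d$ for $[1,1+\tau^2]$. Then

$$
S_j^{-1}=S_j\psi(S_j^2)+S_j^{-1}\phi(S_j^2).
$$

Applied to the right-hand side of (4.1), the first term contributes nothing to the last entries $\hat x_j$ and $\hat y_j$. The second has norm at most $2\bigl(\tau/(1+\sqrt{1+\tau^2})\bigr)^{2d}$, and $2d\ge j-2$. ∎

For rectangular $A$, this is the exact-arithmetic convergence rate of [5, Theorem 5.1], with $\|A\|$ replaced by $\tau$.

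## 5 Examples

The first example shows that the exponent in Theorem 3 is sharp and that small exact coefficients play no role. Let $A\in\mathbb R^{(n+1)\times n}$ be tridiagonal with zero diagonal, subdiagonal $\beta$, and superdiagonal $\gamma$, where $\beta>\gamma>0$. Its singular values lie in $[\beta-\gamma,\beta+\gamma]$.

Take $b=e_1$ and $c=e_1$. The left null vector $(1,0,-\gamma/\beta,0,\gamma^2/\beta^2,\dots)^\top$ shows that $s^2\ge1-\gamma^2/\beta^2$ for every $n$. The exact process has $\beta_i=\beta$ and $\gamma_i=\gamma$ for $2\le i\le n$. For the interval above, $e^\nu=\beta/\gamma$, so the product in (3.3) equals $e^{\nu(l-i)}$. With $\beta=2$ and $\gamma=1$, the condition number of $A$ is at most $3$, and the amplification factor doubles at every step.

The second example shows what can follow once consecutive vectors are far from orthogonal. Here that state is reached in one step, because a rounding error conceals an exact breakdown.

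**Proposition 12.** *Let $A=\sigma[1\ \ 1]^\top$ with $\sigma>0$, and let $b=e_1$ and $c=1$. Suppose that the only error in (2.1)–(2.2) is $g_1=\varepsilon\sigma$, where $0<\varepsilon<1$. Then the run never breaks down, and $\|T_{j+1,j}\|\ge j\sigma/2$ for all $j$. The error and residual norms of TriCG exceed $1/2$ for all $j\le\sigma^2/100$.*

*Proof.* The first step gives $\alpha_1=\beta_2=\sigma$, $u_2=e_2$, $\gamma_2=\varepsilon\sigma$, and $v_2=-1$. We claim that, for $i\ge2$,

$$
\alpha_i=(-1)^{i-1}\sigma,\quad u_{i+1}=-u_{i-1},\quad v_{i+1}=-v_{i-1},\quad \beta_{i+1}=\gamma_i+\sigma,\quad\gamma_{i+1}=\beta_i .
$$

Indeed, these vectors satisfy $Av_i=\alpha_iu_i-\sigma u_{i-1}$ and $A^\top u_i=\alpha_iv_i$. It suffices to check this for $i=2,3$, and substitution into (2.1)–(2.2) then proves the claim. In particular, $\beta_{j+1}\ge j\sigma/2$.

The differences $\beta_i-\gamma_i$, $i\ge2$, alternate between $(1-\varepsilon)\sigma$ and $\varepsilon\sigma$. Let $D=\operatorname{diag}(1,-1,1,\dots)$. The symmetric part of $DT_j$ has diagonal entries $\sigma$ and absolute off-diagonal row sums at most $\sigma/2$. Hence the singular values of $T_j$ are at least $\sigma/2$, and (4.1) gives $\|\hat x\|\le2\sqrt2/\sigma$.

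Let $z=(1,-1)^\top/\sqrt2$, so that $A^\top z=0$. The component along $z$ of the first block of both the error and the residual is

$$
z^\top(b-U_j\hat x)\ge\frac1{\sqrt2}-\sqrt{\frac j2}\,\frac{2\sqrt2}{\sigma}.
$$

This exceeds $1/2$ when $j\le\sigma^2/100$. ∎

Such a first step does occur in IEEE double precision. Let $\sigma$ be a power of two, and take $c=(1,2^{-26})^\top$, $A=\sigma(1,1)^\top c^\top$, and $b=e_1$. The computed norm of $c$ is $1$, and the first step returns $\gamma_2=2^{-52}\sigma$ and $v_2=-v_1$.

## 6 Concluding remarks and future work

When $b\notin\operatorname{range}(A)$, the gSSY recurrences amplify rounding errors exponentially for as long as the computed tridiagonal matrix remains well conditioned. The cause is the shared coefficient $\alpha_i$, and orthogonalization against converged singular vectors does not remove it. Algorithm 1 does, without any lower bound on $\beta_i$ or $\gamma_i$. It is a candidate replacement for the short recurrences in TriCG, TriMR, and the non-restarting stage of TriCG-DR.

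The results have definite limits. Theorems 4 and 5 rest on explicit assumptions about the errors, and they do not say at which end of the interval a Ritz value escapes. We do not claim that TriCG fails whenever the instability occurs, and the stagnation in Proposition 12 starts from a concealed breakdown. We have not carried out numerical experiments. It remains open whether the gradual growth of Section 3 typically leads to the unbounded coefficients of Proposition 12, and how much it delays TriCG when it does not.

## References

[1] A. Buttari, D. Orban, D. Ruiz, and D. Titley-Peloquin. A tridiagonalization method for symmetric saddle-point systems. *SIAM J. Sci. Comput.*, 41:S409–S432, 2019.

[2] T. Chen. A simple stability analysis of the Lanczos algorithm in finite precision arithmetic. arXiv:2608.21268, 2026.

[3] S. Demko, W. F. Moss, and P. W. Smith. Decay rates for inverses of band matrices. *Math. Comp.*, 43:491–499, 1984.

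[4] K. Du and J.-J. Fan. TriCG with deflated restarting for symmetric quasi-definite linear systems. arXiv:2601.07455, 2026.

[5] K. Du and J.-J. Fan. Convergence analysis of TriCG and TriMR for symmetric quasi-definite linear systems. arXiv:2611.04189, 2026.

[6] K. Du, J.-J. Fan, and Y.-L. Zhang. Improved TriCG and TriMR methods for symmetric quasi-definite linear systems. *Numer. Linear Algebra Appl.*, 32, 2025.

[7] A. Greenbaum. Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. *Linear Algebra Appl.*, 113:7–63, 1989.

[8] A. Montoison and D. Orban. TriCG and TriMR: two iterative methods for symmetric quasi-definite systems. *SIAM J. Sci. Comput.*, 43:A2502–A2525, 2021.

[9] C. C. Paige. Computational variants of the Lanczos method for the eigenproblem. *J. Inst. Math. Appl.*, 10:373–381, 1972.

[10] C. C. Paige. Error analysis of the Lanczos algorithm for tridiagonalizing a symmetric matrix. *J. Inst. Math. Appl.*, 18:341–349, 1976.

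[11] C. C. Paige. Accuracy and effectiveness of the Lanczos algorithm for the symmetric eigenproblem. *Linear Algebra Appl.*, 34:235–258, 1980.

[12] C. C. Paige. A useful form of unitary matrix obtained from any sequence of unit 2-norm $n$-vectors. *SIAM J. Matrix Anal. Appl.*, 31:565–583, 2009.

[13] C. C. Paige. An augmented stability result for the Lanczos Hermitian matrix tridiagonalization process. *SIAM J. Matrix Anal. Appl.*, 31:2347–2359, 2010.

[14] B. N. Parlett. *The Symmetric Eigenvalue Problem*. SIAM, Philadelphia, 1998.

[15] M. A. Saunders, H. D. Simon, and E. L. Yip. Two conjugate-gradient-type methods for unsymmetric linear equations. *SIAM J. Numer. Anal.*, 25:927–940, 1988.

[16] D. Šimonová and P. Tichý. On finite precision block Lanczos computations. arXiv:2507.16484, 2025.

[17] M. Sinha. Finite-precision symmetric Krylov methods: exact rounding examples, block Paige identities, and a variable-block Lanczos model. arXiv:2609.08066, 2026.
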